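# A Short Proof of Exact Thresholding for the Chan-Vese Model with Four Regions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bae and Tai showed that the four-region Chan-Vese model, with fixed data terms satisfying a submodularity condition, has an exact convex relaxation: thresholding any relaxed minimizer at any level in $(0,1]$ gives a global minimizer of the binary problem. We prove this theorem directly from the definition of total variation, for integrable data on an arbitrary open subset of $\mathbb R^N$. The proof uses no max-flow duality, no coarea formula and no approximation theorem for functions of bounded variation. Its main step is to take a pointwise convex combination of two test fields. The condition on the data is needed only to make the relaxation convex.

## 1 Introduction

Variational image segmentation divides an image domain into regions by minimizing a data cost plus a penalty on the size of the boundaries. When the regions are encoded by binary functions, the admissible set is non-convex, and descent methods may stop at local minima.

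For two regions, Chan, Esedoḡlu and Nikolova [6] avoided this difficulty by letting the binary function take values in $[0,1]$ and thresholding a minimizer of the resulting convex problem. For four regions, the model of Vese and Chan [12] uses two binary functions, and its data term couples them. Bae and Tai [2] replaced this coupling by a piecewise affine one, which is convex under a submodularity condition. Their main theorem [2, Theorem 1] states that thresholding both functions at a common level again gives a global minimizer.

### 1.1 Contributions

We give a self-contained proof of this theorem for every relaxed minimizer and every threshold in $(0,1]$. The data and the weights of the relaxation are assumed only to be integrable.

The idea is to write a minimizer $\phi$ as a convex combination of $g(\phi)$ and $h(\phi)$, where $g$ is a smoothed step function and $h$ is also nondecreasing. The corresponding average of the two energies is at most the energy of $\phi$. Hence $g(\phi)$ is a minimizer, and it remains to sharpen the step. The only analytic tools are mollification, integration by parts for smooth functions, and dominated convergence.

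Section 2 recalls the model and discusses earlier proofs, including the ideas we take from them. Section 3 contains the whole proof. Section 4 records other energies to which it applies.

## 2 The Chan-Vese model with four regions

### 2.1 Representation by binary functions

Let $\Omega\subset\mathbb R^N$ be open and let $\nu>0$. (For $\nu=0$, delete the total variation terms throughout.) Let $f_i\in L^1(\Omega)$, $i=1,\dots,4$, be the fixed cost of assigning a point to region $i$. A typical choice is $f_i=|I-c_i|^\beta$, where $I$ is the image and the $c_i$ are given constants.

A *test field* is a field $q\in C_c^\infty(\Omega;\mathbb R^N)$ with $|q|\le1$ everywhere. The total variation of a bounded measurable function $u$ is

$$
TV(u)=\sup\Big\{\int_\Omega u\,\operatorname{div}q\,dx:\ q\text{ is a test field}\Big\}\in[0,\infty]. \tag{1}
$$

The norm $|\cdot|$ may be any norm on $\mathbb R^N$, so both the isotropic and the anisotropic total variation are covered.

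Let $\mathcal B$ and $\mathcal B'$ be the sets of measurable pairs $\phi=(\phi^1,\phi^2)$ on $\Omega$ with values in $\{0,1\}^2$ and $[0,1]^2$, respectively. As in [2], the values $(1,0)$, $(1,1)$, $(0,0)$, $(0,1)$ represent regions $1,2,3,4$. The segmentation problem is to minimize over $\mathcal B$ the energy

$$
\begin{aligned}
E(\phi)=\int_\Omega\big\{&\phi^1(1-\phi^2)f_1+\phi^1\phi^2f_2+(1-\phi^1)(1-\phi^2)f_3+(1-\phi^1)\phi^2f_4\big\}\,dx\\
&+\nu\,TV(\phi^1)+\nu\,TV(\phi^2).
\end{aligned} \tag{2}
$$

### 2.2 Related work on thresholding

#### 2.2.1 Continuous max-flow

The proof in [2] introduces a dual maximum flow problem and uses a minimax theorem to obtain a saddle point. It then identifies the value of the optimal flow with the energy of the thresholded pair. This requires an optimal dual field and an identity for its flux through the boundary of a superlevel set.

#### 2.2.2 The coarea formula

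The simplest earlier route known to us is the method of [6]; see also [5, Theorem 2.2]. It adapts to four regions because the relaxed data term is a Lovász extension [10]. The layer cake formula and the coarea formula of Fleming and Rishel [8] express the relaxed energy as the integral of the binary energies over all thresholds. Almost every threshold is therefore optimal, and a further limit treats the exceptional ones.

The analytic work in this route lies in the coarea formula for functions of bounded variation [1, Theorem 3.40]. Its usual proof [7, Section 5.5] treats smooth functions first. It then needs a global smooth approximation with convergence of the total variation, and the measurability and a limiting argument for the perimeters as functions of the level. None of these steps occurs below.

#### 2.2.3 Truncation of minimizers

Closest to our argument is the proof by Bombieri, De Giorgi and Giusti [4, Theorem 1] that superlevel sets of functions of least gradient are minimal. They split a minimizer into truncations, show that each piece is a minimizer, and pass to a limit of steep ramps. We take this outline from them. It is also followed in [9, Theorem 2.4], where the required additivity of the total variation is deduced from the coarea formula. Stability of minimizers under monotone maps appears in [3, Section 5], and the underlying property is known as comonotone additivity [11].

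Thus the splitting inequality in Proposition 2 is known in substance, and moving a mollifier onto a test field is a standard device. The simplification is to split with smooth monotone functions instead of truncations. Their derivatives then serve as weights for combining two test fields, and the inequality follows from (1) in one computation.

## 3 Exactness of the convex formulation in the continuous setting

### 3.1 Relaxed model

Following [2], let $C_s^1,C_s^2,C_t^1,C_t^2,C^{12},C^{21}$ and $\sigma$ be any functions in $L^1(\Omega)$ such that

$$
\begin{aligned}
C_t^1+C_s^2+C^{12}&=f_1+\sigma, &\qquad C_t^1+C_t^2&=f_2+\sigma,\\
C_s^1+C_s^2&=f_3+\sigma, &\qquad C_s^1+C_t^2+C^{21}&=f_4+\sigma.
\end{aligned} \tag{3}
$$

One solution is $C_s^1=C_s^2=C^{21}=0$, $\sigma=-f_3$, $C_t^1=f_2-f_4$, $C_t^2=f_4-f_3$, $C^{12}=f_1+f_4-f_2-f_3$.

For $a,b\in[0,1]$, with the weights evaluated at $x$, put

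$$
\begin{aligned}
e(x,a,b)={}&(1-a)C_s^1+(1-b)C_s^2+aC_t^1+bC_t^2\\
&+\max\{a-b,0\}\,C^{12}-\min\{a-b,0\}\,C^{21}.
\end{aligned}
$$

The relaxed problem, which is (35) in [2], is to minimize over $\mathcal B'$ the energy

$$
E^P(\phi)=\int_\Omega e(x,\phi^1,\phi^2)\,dx+\nu\,TV(\phi^1)+\nu\,TV(\phi^2). \tag{4}
$$

The function $e(x,\cdot,\cdot)$ is continuous, and it is affine on each of the two triangles $\{a\ge b\}$ and $\{a\le b\}$ of the unit square. Also, $|e|$ is bounded by the sum of the absolute values of the six weights, which is integrable. In particular, $E^P$ is bounded below and $E^P(0,0)$ is finite.

**Proposition 1** *On $\mathcal B$ we have $E^P=E+\int_\Omega\sigma\,dx$. Moreover, $E^P$ is convex on $\mathcal B'$ if*

$$
f_2+f_3\le f_1+f_4\quad\text{a.e. in }\Omega. \tag{5}
$$

*Proof* The values of $e$ at $(1,0)$, $(1,1)$, $(0,0)$, $(0,1)$ are the four left-hand sides in (3), which gives the first claim. For the second, $e$ is an affine function of $(a,b)$ plus $(C^{12}+C^{21})\max\{a-b,0\}$, and (3) gives $C^{12}+C^{21}=f_1+f_4-f_2-f_3$. Finally, $TV$ is convex by (1). ∎

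### 3.2 Splitting of the energy

For $g:\mathbb R\to\mathbb R$, write $g(\phi)=(g\circ\phi^1,g\circ\phi^2)$. The next inequality runs in the opposite direction to convexity.

**Proposition 2** *Let $0<\theta<1$. Let $g,h:\mathbb R\to\mathbb R$ be smooth and nondecreasing, map $[0,1]$ into itself, and satisfy*

$$
\theta g(t)+(1-\theta)h(t)=t\qquad\text{for all }t\in\mathbb R. \tag{6}
$$

*Then, for every $\phi\in\mathcal B'$,*

$$
\theta E^P(g(\phi))+(1-\theta)E^P(h(\phi))\le E^P(\phi). \tag{7}
$$

*Proof* Since $g$ and $h$ are nondecreasing, the points $(g(a),g(b))$ and $(h(a),h(b))$ lie in any of the two triangles that contains $(a,b)$. There $e$ is affine, so by (6) the data terms satisfy (7) with equality. It remains to show, for $u=\phi^1$ and $u=\phi^2$, that

$$
\theta\,TV(g(u))+(1-\theta)\,TV(h(u))\le TV(u). \tag{8}
$$

Fix test fields $p$ and $q$. Extend $u$ by zero and let $u_\varepsilon=\rho_\varepsilon*u$. Here $\rho_\varepsilon\ge0$ is a standard even mollifier whose radius $\varepsilon$ is less than the distance from the supports of $p$ and $q$ to $\mathbb R^N\setminus\Omega$. Put

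$$
r=\theta g'(u_\varepsilon)\,p+(1-\theta)h'(u_\varepsilon)\,q .
$$

The two coefficients are nonnegative, and they sum to one by (6). Hence $r$ is a test field, and so is its average $\rho_\varepsilon*r$. Integrating by parts twice and moving the mollifier onto $r$, we get

$$
\begin{aligned}
\int_\Omega\big\{\theta g(u_\varepsilon)\operatorname{div}p+(1-\theta)h(u_\varepsilon)\operatorname{div}q\big\}\,dx
&=-\int_\Omega\nabla u_\varepsilon\cdot r\,dx=\int_\Omega u_\varepsilon\operatorname{div}r\,dx\\
&=\int_\Omega u\,\operatorname{div}(\rho_\varepsilon*r)\,dx\le TV(u).
\end{aligned}
$$

As $\varepsilon\to0$ we have $u_\varepsilon\to u$ in $L^1_{\rm loc}$. Since $g$ and $h$ are Lipschitz, the left-hand side tends to the same expression with $u$ in place of $u_\varepsilon$. Taking the supremum over $p$ and $q$ gives (8). ∎

### 3.3 Global minimizers by thresholding

**Theorem 1** *Let $\Omega\subset\mathbb R^N$ be open, and let the data and the weights be integrable and satisfy (3). Let $\phi$ be any minimizer of $E^P$ over $\mathcal B'$. For $\ell\in(0,1]$, define*

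$$
\phi_\ell=\big(\mathbf 1_{\{\phi^1\ge\ell\}},\ \mathbf 1_{\{\phi^2\ge\ell\}}\big).
$$

*Then, for every such $\ell$, the pair $\phi_\ell$ minimizes both $E^P$ and $E$ over $\mathcal B$, and*

$$
\min_{\mathcal B'}E^P=\min_{\mathcal B}E^P=\min_{\mathcal B}E+\int_\Omega\sigma\,dx .
$$

When (5) holds and $C^{12},C^{21}\ge0$, this is [2, Theorem 1], together with the equality of minimum values noted there. In that case the relaxed problem is convex by Proposition 1.

*Proof* Let $m=E^P(\phi)$, which is finite. For $0<\delta<\ell$, choose a smooth nondecreasing function $g_\delta$ that equals $0$ on $(-\infty,\ell-\delta]$ and $1$ on $[\ell,\infty)$. Choose $\theta\in(0,1)$ so small that $\theta g_\delta'\le1$, and set

$$
h(t)=\frac{t-\theta g_\delta(t)}{1-\theta}.
$$

Both $g_\delta$ and $h$ are nondecreasing and fix $0$ and $1$, so Proposition 2 applies. Since $h(\phi)\in\mathcal B'$ has energy at least $m$, it gives $\theta E^P(g_\delta(\phi))+(1-\theta)m\le m$. Thus

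$$
E^P(g_\delta(\phi))\le m. \tag{9}
$$

Let $\delta\to0$. Then $g_\delta(t)\to\mathbf 1_{[\ell,\infty)}(t)$ for every $t$, including $t=\ell$, so $g_\delta(\phi)\to\phi_\ell$ pointwise. By dominated convergence, the data term converges, and so does each integral in (1). A supremum of continuous functionals is lower semicontinuous, so (9) yields

$$
E^P(\phi_\ell)\le\liminf_{\delta\to0}E^P(g_\delta(\phi))\le m .
$$

As $\phi_\ell\in\mathcal B\subset\mathcal B'$, it minimizes $E^P$ over both sets. The statements about $E$ follow from Proposition 1. ∎

## 4 Other data terms and the discrete setting

### 4.1 Non-submodular data terms

Neither (5) nor the signs of the weights entered the proof of Theorem 1. Thresholding a global minimizer of (4) is therefore exact for all integrable data. Where (5) fails, however, $e(x,\cdot,\cdot)$ is not convex, and the theorem offers no method for finding that minimizer.

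### 4.2 More binary functions

Consider $k$ functions with the regularization $\nu\sum_{i=1}^kTV(\phi^i)$, and prescribe an integrable cost at each vertex of $[0,1]^k$. Let $e(x,\cdot)$ be the Lovász extension of these costs, that is, their interpolant which is affine on each simplex $\{a_{\pi(1)}\ge\dots\ge a_{\pi(k)}\}$, where $\pi$ is a permutation. It is continuous and bounded in absolute value by the largest absolute vertex cost.

Applying a nondecreasing map of $[0,1]$ to all coordinates preserves each simplex. The proofs of Proposition 2 and Theorem 1 therefore carry over unchanged to $2^k$ regions. The integrand is convex exactly when the vertex costs are submodular [10].

### 4.3 Discrete energies

On a finite grid, replace the integral by a sum and $TV(u)$ by $\sum_{y,z}w_{yz}|u_y-u_z|$. The function $|a-b|$ is affine on both triangles, so the first step in the proof of Proposition 2 already gives (7), with equality. The proof of Theorem 1 then applies without any mollification.

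## 5 Conclusions

For fixed integrable data, every threshold in $(0,1]$ of every minimizer of the Bae-Tai relaxation solves the four-region Chan-Vese problem. The proof needs one property of the energy, the splitting inequality (7). For the data term, it holds because nondecreasing maps preserve the two triangles on which the integrand is affine. For the total variation, it holds because a pointwise convex combination of test fields is a test field.
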